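# Limits of Variance-Based Step Size Control for Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Köhne, Kreis, Schiela and Herzog choose the step size of stochastic gradient descent (SGD) from the smoothness constant $L$, the gradient norm and the local variance, without using the strong convexity parameter $\mu$. Both of their convergence rates lose a factor $L/\mu$ against tuned SGD. We study whether another deterministic rule with steps at most $2/L$ can avoid this loss, given exact gradient norms and variances but not $\mu$. A convergent rule that uses only the current observations cannot exceed twice their step size, and it improves neither rate by more than a constant. For rules with unlimited memory we prove a trade-off. For arbitrarily small $\mu$, the worst-case constant in the $O(1/k)$ rate at unit noise, times the factor by which the rule raises its step size above earlier ones, is at least $L/(640\mu^2)$. The hard problems are five-dimensional, with a quadratic mean and two smooth samples that need not be convex. A non-increasing rule attains this bound up to a constant. A rule with warm restarts, which also knows the growth constant of the variance, removes the loss from both rates after a burn-in, up to logarithms of the condition number.

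## 1 Introduction

SGD minimizes a mean $F(w)=\mathbb E_\xi[f_\xi(w)]$ by the iteration $w_{k+1}=w_k-\alpha_k\nabla f_{\xi_k}(w_k)$ with independent samples $\xi_k$. When $F$ is $\mu$-strongly convex and $L$-smooth, the classical step sizes depend on $\mu$, which is rarely known. Köhne et al. (2023) therefore restrict themselves to quantities that can be estimated during the run, and propose

$$
\alpha_k^{\rm loc}=\frac{\|\nabla F(w_k)\|^2}{L\,\mathbb E_\xi\|\nabla f_\xi(w_k)\|^2}. \tag{1.1}
$$

For exact values of these quantities they prove two bounds on the expected suboptimality. With noise at the minimizer (the *non-interpolating* case), it is at most $LC/(\mu^2(k-k_0))$ after some index $k_0$, where $C$ bounds the second moments along the run. Without such noise (the *interpolating* case), and for convex $L_{\max}$-smooth samples, it contracts by $1-\mu^2/(2LL_{\max})$ per step.

Tuned SGD gains a factor $L/\mu$ in the first bound, using iterate averaging, and in the exponent of the second (Stich 2019). We ask whether this factor is lost in the analysis, in the formula (1.1), or through the information on which the formula is based.

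### 1.1 Known Results on Step Size Strategies

#### 1.1.1 Greedy Strategies

The step (1.1) minimizes a one-step bound. A coordinatewise version appears in Schaul, Zhang and LeCun (2013), and Wu et al. (2018) observe that such greedy choices shrink the step too early. The closest lower bound is due to Collins-Woodfin et al. (2024). In a high-dimensional limit of noiseless least squares with two distinct eigenvalues, they show that idealized exact line search settles at a step proportional to the smaller eigenvalue. These results concern particular rules.

#### 1.1.2 Predetermined Schedules

For step sizes fixed in advance, exact worst cases are given by Bai and Zhou (2026) and Grimmer and Shen (2026). Lower bounds for an unknown stopping time are proved by Ge et al. (2019) for least squares and by de Feo (2026) for nonsmooth problems. A rule with memory can instead learn about the curvature from its observations, and a lower bound has to prevent this.

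#### 1.1.3 Strategies without the Strong Convexity Parameter

Vaswani, Dubois-Taine and Babanezhad (2022) adapt to both noise regimes when the number of iterations is known, and lose logarithms of that number. Jiang and Stich (2023) adapt to both with a rate $O(1/\sqrt k)$ in the non-interpolating case. Pesme, Dieuleveut and Flammarion (2020) study tests that decide when to reduce the step.

### 1.2 Our Contribution

We consider all deterministic rules with steps at most $2/L$ that observe the exact gradient norm and variance at every iterate. They may know $L$ and a variance growth constant $\Lambda$, which plays the role of $L_{\max}$, but not $\mu$.

First, (1.1) is optimal up to constants among convergent rules that use neither past observations nor the iteration number. Every such rule stays below $2\alpha_k^{\rm loc}$ and loses the factor $L/\mu$ in both regimes (Theorem 3.1).

Our main result, Theorem 4.3, allows arbitrary memory. Let $\Psi(\mu)$ be the worst-case constant in the $O(1/k)$ rate of the last iterate at unit noise. Let $\rho(\mu)$ be the worst-case asymptotic factor by which a step exceeds the smallest step taken so far. Then every rule satisfies

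$$
\rho(\mu)\,\Psi(\mu)\ \ge\ \frac{L}{640\,\mu^2}
$$

for arbitrarily small $\mu$. To gain the factor $L/\mu$, a rule must thus raise its step size by a factor of that order, at arbitrarily late times. An $O(1/k)$ rule whose increases are always bounded also loses the factor under interpolation. The proof hides a flat direction behind the noise in a stiff one without changing any observation. Its samples need not be convex.

Finally, the running minimum of (1.1) attains the trade-off with $\rho=1$ (Proposition 2.4). At the other end, a rule with warm restarts has $\Psi(\mu)=O(\log^4(2\Lambda/\mu)/\mu)$ and a linear rate of optimal order under interpolation (Theorem 5.2). For $\Lambda=L$ it attains the trade-off up to logarithms.

### 1.3 Outline

Section 2 defines problems and rules. Sections 3 and 4 prove the lower bounds without and with memory. Section 5 presents the restart rule, and Section 6 discusses the scope of the results. The appendices contain the remaining proofs.

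## 2 Problem Setting

A *problem* consists of differentiable sampled functions $f_\xi$ on a real Hilbert space, with $\mathbb E_\xi\nabla f_\xi=\nabla F$, and a starting point $w_0$. With $w^\star$ the minimizer of $F$, put

$$
D(w)=F(w)-F(w^\star),\qquad g(w)=\|\nabla F(w)\|^2,\qquad v(w)=\mathbb E_\xi\|\nabla f_\xi(w)-\nabla F(w)\|^2 .
$$

The second moment is $M=g+v$, and $V_0=M(w^\star)$. We write $D_k,g_k,v_k,M_k$ for the values at $w_k$, and $\mathbb E_k$ for the expectation given $\xi_0,\dots,\xi_{k-1}$. Constants $0<L\le\Lambda$ are fixed throughout.

**Definition 2.1.** For $0<\mu\le L$, let $\mathcal P(\mu)$ be the class of problems for which $F$ is $\mu$-strongly convex and $L$-smooth, and

$$
\tfrac12V_0-2\Lambda D(w)\ \le\ M(w)\ \le\ 2V_0+4\Lambda D(w)\qquad\text{for all }w. \tag{2.1}
$$

Convex $\Lambda$-smooth samples satisfy $\mathbb E_\xi\|\nabla f_\xi(w)-\nabla f_\xi(w^\star)\|^2\le2\Lambda D(w)$ (Garrigos and Gower 2023), which implies (2.1). So does $V_0/2\le v\le2V_0$. We will often use $2\mu D\le g\le 2LD$ and

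$$
\mathbb E_kD_{k+1}\le D_k-\alpha_kg_k+\tfrac L2\alpha_k^2M_k. \tag{2.2}
$$

### 2.1 Step Size Rules

**Definition 2.2.** A *rule* is a sequence of Borel functions that determine

$$
\alpha_k=\phi_k(g_0,v_0,\dots,g_k,v_k)\in[0,2/L],
$$

with $\alpha_k>0$ whenever $g_0,\dots,g_k>0$. It may depend on $L$ and $\Lambda$, but not on $\mu$. It is *memoryless* if $\alpha_k=\phi(g_k,v_k)$ for a single function $\phi$.

The step $\alpha_k^{\rm loc}=g_k/(LM_k)$, set to zero at $w^\star$, is a memoryless rule.

**Definition 2.3.** Let $\underline\alpha_k=\min_{j\le k}\alpha_j$. The *rate constant* and the *rebound* of a rule are

$$
\Psi(\mu)=\limsup_{k\to\infty}\ \sup\ k\,\mathbb E D_k,
\qquad
\rho(\mu)=\limsup_{k\to\infty}\ \sup\ \mathbb E\bigl[\alpha_k/\underline\alpha_k\bigr].
$$

The suprema range over the problems in $\mathcal P(\mu)$ with $V_0=1$ and $g_0\le1$, and $0/0=1$.

Both quantities are non-increasing in $\mu$ and may be infinite, and $\rho\ge1$.

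### 2.2 Benchmarks

The rates of Köhne et al. extend from (1.1) to its running minimum, which has $\rho=1$.

**Proposition 2.4.** Suppose that a rule satisfies $\min_{j\le k}\alpha_j^{\rm loc}\le\alpha_k\le\alpha_k^{\rm loc}$. Then $\mathbb ED_k\to0$ on every problem in $\mathcal P(\mu)$, and $\Psi(\mu)\le6L/\mu^2$. If $V_0=0$, then $\mathbb ED_k\le(1-\frac{\mu^2}{2L\Lambda})^kD_0$.

For the lower bounds we prescribe the noise at finitely many points.

**Lemma 2.5.** Let $F$ be a $\mu$-strongly convex, $L$-smooth quadratic form on $\mathbb R^d$, $d\ge2$. Let $U\subset\mathbb R^d\setminus\{0\}$ be finite, and let $b(u)$, $u\in U$, be unit vectors. There is $h\in C^\infty$ with $\nabla h=b$ on $U$ such that the equally likely samples $F\pm h$ form a problem in $\mathcal P(\mu)$ with $V_0=1$.

If $F\ge1/\Lambda$ on $U$, one can instead have $V_0=0$, with $h$ vanishing outside any prescribed neighborhood of $U$.

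The following elementary bounds limit what any rule can achieve.

**Proposition 2.6.** Every rule has $\Psi(\mu)\ge1/(2\mu)$. Moreover, the one-dimensional problem

$$
f_\xi(w)=\tfrac\Lambda2w^2\ \text{ with probability }\mu/\Lambda,\qquad f_\xi=0\ \text{ otherwise}, \tag{2.3}
$$

lies in $\mathcal P(\mu)$, has $V_0=0$, and gives $\mathbb ED_k\ge(1-\mu/\Lambda)^kD_0$ for every rule.

These three statements are proved in Appendix A.

## 3 Rules without Memory

If a memoryless rule takes too large a step for even one observation, there is a problem on which that observation repeats forever.

**Theorem 3.1.** Let $\phi$ be a memoryless rule. Suppose that $D_k\to0$ in probability on every one-dimensional problem in $\bigcup_\mu\mathcal P(\mu)$ whose samples are convex with Lipschitz derivatives. Then

$$
\phi(g,v)<\frac{2g}{L(g+v)}\qquad\text{for all }g>0,\ v\ge0. \tag{3.1}
$$

Moreover, for every $\mu\le L/12$ and $w_0\ne0$:

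1. For the equally likely samples $\frac\mu2w^2\pm\sqrt{V_0}\,w$ with $V_0>0$,
$$
\mathbb ED_k\ge\Bigl(\frac1{D_0}+\frac{12\mu^2k}{LV_0}\Bigr)^{-1}.
$$
In particular, $\Psi(\mu)\ge L/(12\mu^2)$.

2. For the interpolating problem (2.3), $\ \mathbb ED_k\ge\bigl(1-\frac{4\mu^2}{L\Lambda}\bigr)^kD_0$.

*Proof.* Put $q=g/(g+v)$ and suppose that $\alpha=\phi(g,v)\ge2q/L$. Let $\lambda=2q/\alpha\le L$ and $c=\sqrt g/\lambda$. We construct a problem with $F'(w)=\lambda w$ and $w_0=c$.

If $q\ge\frac12$, take the sample $w^2/\alpha$ with probability $q$, and the zero function otherwise. Then $M(w)=\lambda^2w^2/q\le4LD(w)$, so (2.1) holds.

If $q<\frac12$, take on $[-c,c]$ the samples $(w\pm c)^2/(2\alpha)$ with probability $q$ each, and the zero function otherwise. Extend each sample to a $C^1$ function with second derivative $\lambda$ outside $[-c,c]$. On the interval,

$$
v(w)=V_0+\frac{2q(1-2q)}{\alpha^2}\,w^2,\qquad V_0=\frac{2qc^2}{\alpha^2},
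$$

and the variance is constant outside it. Hence it lies in $[V_0,2V_0]$, and (2.1) holds again.

In both cases $M(\pm c)=\lambda^2c^2/q=g+v$, so the rule observes $(g,v)$ at $\pm c$. Every step of size $\alpha$ maps $\{\pm c\}$ into itself. Thus $D_k=D_0>0$ for all $k$, a contradiction. This proves (3.1).

For the first claim, write $w_{k+1}=(1-s)w_k$, where $s=a\pm b$, $a=\mu\alpha_k$ and $b=\alpha_k\sqrt{V_0}/|w_k|$. By (3.1), $a\le2\mu/L$ and $b\le\mu/L$, so $|s|\le\frac14$. Also

$$
a^2+b^2=\alpha_k^2M_k/w_k^2\le2a\mu/L\le a/6 .
$$

We have $(1-s)^{-2}\le1+2s+5s^2$ for $|s|\le\frac14$, and $\alpha_k\le4\mu D_k/(LV_0)$ by (3.1). Therefore

$$
\mathbb E_k\frac1{D_{k+1}}\le\frac{1+3\mu\alpha_k}{D_k}\le\frac1{D_k}+\frac{12\mu^2}{LV_0}.
$$

Summation and Jensen's inequality give the claim.

For problem (2.3) we have $g_k/M_k=\mu/\Lambda$ unless $w_k=0$. Hence $\alpha_k\le2\mu/(L\Lambda)$, and the second claim follows from $\mathbb E_kD_{k+1}\ge(1-2\mu\alpha_k)D_k$. ∎

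**Remark 3.2.** Adding a noise-free coordinate of curvature $L$, started at zero, makes $L$ the exact smoothness constant in both examples.

The theorem also limits extensions to merely convex problems. For large $k$, choose $w_0=R$ and $\mu^3=LV_0/(R^2k)$ in the first example. This gives $\mathbb ED_k\ge\frac1{14}(LV_0R^4/k)^{1/3}$. No convergent memoryless rule therefore attains the rate $k^{-1/2}$ uniformly in $\mu$.

## 4 Rules with Arbitrary Memory

We first record how a given rule behaves on a reference problem. We then build a flatter problem that produces the same observations.

In both problems the noise is orthogonal to the gradient, so the step sizes are deterministic. Drori and Shamir (2020) use this device for nonconvex problems. As in de Feo (2026), one component of the iterate identifies the iteration, which allows the noise to depend on it.

### 4.1 The Reference Run

Fix a rule, $\lambda=L/4$ and $\nu\in(0,\lambda]$. Starting from $S_0=\frac12$ and $Z_0=\frac14$, define

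$$
\begin{aligned}
\alpha_k&=\phi_k(S_0+Z_0,1,\dots,S_k+Z_k,1),\\
S_{k+1}&=(1-\lambda\alpha_k)^2S_k+\lambda^2\alpha_k^2,\qquad
Z_{k+1}=(1-\nu\alpha_k)^2Z_k .
\end{aligned} \tag{4.1}
$$

Then $0<\lambda\alpha_k\le\frac12$. For $y\in\mathbb R^2\setminus\{0\}$, let $e(y)$ be the unit vector obtained by rotating $y/\|y\|$ through a right angle.

**Lemma 4.1.** We have $S_k\ge\lambda\underline\alpha_k/2$ for all $k$, and

$$
\limsup_{k\to\infty}k\Bigl(\frac{S_k}{2\lambda}+\frac{Z_k}{2\nu}\Bigr)\le\Psi(\nu),\qquad
\limsup_{k\to\infty}\frac{\alpha_k}{\underline\alpha_k}\le\rho(\nu).
$$

*Proof.* Let $s=\lambda\underline\alpha_k/2\le S_0$. If $j<k$ and $S_j\ge s$, then $S_{j+1}\ge(1-2\lambda\alpha_j)s+\lambda^2\alpha_j\underline\alpha_k=s$. This proves the first assertion.

Consider $F(y,z)=\frac\lambda2\|y\|^2+\frac\nu2z^2$ on $\mathbb R^2\times\mathbb R$, with $\lambda^2\|y_0\|^2=S_0$ and $\nu^2z_0^2=Z_0$. Given $K$, let $U$ be the set of points reached in at most $K$ steps with the step sizes (4.1) and noise $\pm(e(y),0)$. Apply Lemma 2.5.

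By induction, every run of the rule on the resulting problem has $\lambda^2\|y_k\|^2=S_k$, $\nu^2z_k^2=Z_k$ and $v_k=1$ for $k\le K$, and uses the step sizes (4.1). In particular $D_K=S_K/(2\lambda)+Z_K/(2\nu)$. Since $K$ is arbitrary, both limits follow from Definition 2.3. ∎

### 4.2 Hiding a Flat Direction

For $\mu\in(0,\nu]$, put

$$
\pi_k=\prod_{j<k}\Bigl(1-\frac{2\lambda\mu}{\lambda+\mu}\alpha_j\Bigr).
$$

Since $1-t\ge e^{-3t/2}$ on $[0,\frac12]$,

$$
e^{-3\mu\alpha_k}\le\pi_{k+1}/\pi_k<1. \tag{4.2}
$$

The next lemma moves a portion $H_k$ of the squared gradient norm from curvature $\lambda$ to curvature $\mu$. Its contribution to the suboptimality grows by the factor $\lambda/\mu$, while the observations stay the same.

**Lemma 4.2.** Let $K\ge1$, $H_0>0$ and $H_k=H_0\pi_k$. Suppose that

$$
H_k\le\lambda\alpha_k/2\qquad\text{for all }k<K. \tag{4.3}
$$

Then there is a problem in $\mathcal P(\mu)$ with $V_0=1$ and mean

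$$
F(x,y,z)=\tfrac\mu2\|x\|^2+\tfrac\lambda2\|y\|^2+\tfrac\nu2z^2\qquad\text{on }\mathbb R^2\times\mathbb R^2\times\mathbb R,
$$

on which every run of the rule satisfies

$$
g_k=S_k+Z_k,\qquad v_k=1,\qquad \mu^2\|x_k\|^2=H_k\qquad\text{for all }k\le K.
$$

If $H_K\ge2\mu/\Lambda$, there is also such a problem with $V_0=0$, on which $x$ receives no noise from step $K$ on.

*Proof.* Choose the starting point with $\mu^2\|x_0\|^2=H_0$, $\lambda^2\|y_0\|^2=S_0-H_0$ and $\nu^2z_0^2=Z_0$. This is possible because $H_0\le\frac14$. Define $\eta_K=0$ and

$$
\eta_k=\Bigl(\frac{2}{(\lambda+\mu)\alpha_k}-1\Bigr)H_k\qquad(k<K).
$$

By (4.3) and $(\lambda+\mu)\alpha_k\le1$, we have $\eta_k\in[0,1]$. Expanding the square shows that, for $k<K$,

$$
(1-\beta\alpha_k)^2H_k+\beta^2\alpha_k^2\eta_k=H_{k+1}\qquad\text{for both }\beta=\mu\text{ and }\beta=\lambda. \tag{4.4}
$$

In step $k\le K$, use the step size $\alpha_k$ from (4.1) and the unit noise

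$$
\pm\bigl(\sqrt{\eta_k}\,e(x_k),\ \sqrt{1-\eta_k}\,e(y_k),\ 0\bigr).
$$

Suppose that $k<K$, $\mu^2\|x_k\|^2=H_k$ and $\lambda^2\|y_k\|^2=S_k-H_k>0$. For either sign, (4.4) gives $\mu^2\|x_{k+1}\|^2=H_{k+1}$ and

$$
\lambda^2\|y_{k+1}\|^2=(1-\lambda\alpha_k)^2(S_k-H_k)+\lambda^2\alpha_k^2(1-\eta_k)=S_{k+1}-H_{k+1},
$$

where the middle expression is positive. Thus $g_k=S_k+Z_k$ for all $k\le K$.

Let $U$ be the finite set of points reached in at most $K$ steps. Since $H_k$ is strictly decreasing, each point of $U$ belongs to exactly one index $k$. The noise is therefore a function on $U$, and Lemma 2.5 realizes it. By induction, the rule receives the reference observations and chooses the step sizes (4.1) up to index $K$.

If $H_K\ge2\mu/\Lambda$, then $F\ge H_K/(2\mu)\ge1/\Lambda$ on $U$. Apply the second part of Lemma 2.5 with $h$ supported in the open set $\{\|x\|>(1-\mu\alpha_K)\|x_K\|\}$. Step $K$ leaves this set. Later steps are noise-free and do not increase $\|x\|$, so the run never returns to it. ∎

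### 4.3 The Trade-off between Rate and Rebound

**Theorem 4.3.** Consider any rule in the sense of Definition 2.2.

1. There are arbitrarily small $\mu>0$ such that
$$
\rho(\mu)\,\Psi(\mu)\ge\frac{L}{640\,\mu^2}.
$$

2. Suppose that $\Psi(L/4)<\infty$, and that for some $r\ge1$ every run satisfies $\alpha_k\le r\alpha_j$ for all $j\le k$. Then, for every sufficiently small $\mu$, there is a problem in $\mathcal P(\mu)$ with $V_0=0$ and $D_0>0$ on which every run satisfies
$$
D_k\ge\frac{L}{4\Lambda}\exp\Bigl(-\frac{96\,r\mu^2}{L\Lambda}\,k\Bigr)D_0\qquad\text{for all }k.
$$

*Proof.* (1) Let $\nu\in(0,\lambda]$ be arbitrary. We find a suitable $\mu\le\nu$. If $\Psi(\nu)$ or $\rho(\nu)$ is infinite, take $\mu=\nu$, recalling that $\rho\ge1$ and $\Psi>0$.

Otherwise, Lemma 4.1 gives $\underline\alpha_k=O(1/k)$, and hence

$$
A:=\limsup_{k\to\infty}k\alpha_k<\infty
$$

in the reference run. By (4.1), $\log Z_k\ge-(2\nu A+o(1))\log k$. Lemma 4.1 also gives $Z_k=O(1/k)$, so $2\nu A\ge1$. Put

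$$
a=2A,\qquad r=2\rho(\nu),\qquad \mu=\frac1{4a}\le\frac\nu4 .
$$

Choose $k_1$ such that $\alpha_i\le a/(i+1)$ and $\alpha_i\le r\underline\alpha_i$ for all $i\ge k_1$.

There are infinitely many $K$ with $K\alpha_K\ge a/4$. We claim that all sufficiently large ones satisfy

$$
\alpha_j\,\frac{\pi_K}{\pi_j}\ge\frac{a}{5rK}\qquad\text{for all }j\le K. \tag{4.5}
$$

For $j<k_1$, (4.2) and $3\mu a=\frac34$ bound the left-hand side below by a positive constant times $K^{-3/4}$. This suffices for large $K$.

For $k_1\le j\le K$, let $u=r\alpha_jK/a$. Then $u\ge\alpha_KK/a\ge\frac14$, and

$$
\sum_{i=j}^{K-1}\alpha_i\le\int_0^K\min\{r\alpha_j,\,a/s\}\,ds=a\,\psi(u),
\qquad
\psi(u)=\begin{cases}u,&u\le1,\\ 1+\log u,&u>1.\end{cases}
$$

By (4.2), the left-hand side of (4.5) is at least $\frac a{rK}\,ue^{-3\psi(u)/4}$. The function $ue^{-3\psi(u)/4}$ is increasing and exceeds $\frac15$ at $u=\frac14$. This proves (4.5).

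Now choose $H_0=\frac\lambda2\min_{j\le K}\alpha_j/\pi_j$, so that (4.3) holds. The problem from Lemma 4.2 has $V_0=1$ and $g_0=\frac34$. In every run on it,

$$
D_K\ge\frac{H_K}{2\mu}\ge\frac{\lambda a}{20\,r\mu K}=\frac{L}{640\,\rho(\nu)\,\mu^2K}.
$$

This holds for infinitely many $K$, and $\mu$ does not depend on $K$. Since $\rho(\nu)\le\rho(\mu)$, the claim follows.

(2) Take $\nu=\lambda$. By Lemma 4.1 and the assumptions, there is $a$ such that the reference steps satisfy $\alpha_k\le a/(k+1)$ for all $k$. Let

$$
H_0=\frac{4\mu}\Lambda,\qquad \delta=\frac{2H_0}\lambda=\frac{32\mu}{L\Lambda},
$$

and let $K$ be the first index with $\alpha_K<\delta$. For small $\mu$ we have $1\le K\le a/\delta$, and (4.3) holds by the choice of $K$. Moreover,

$$
\mu\sum_{j<K}\alpha_j\le\mu a\bigl(1+\log(a/\delta)\bigr)\to0\qquad(\mu\to0).
$$

By (4.2), $H_K\ge H_0/2=2\mu/\Lambda$ for small $\mu$. Lemma 4.2 then provides an interpolating problem with $D_k\ge1/\Lambda$ for $k\le K$, and with $D_0\le2/\Lambda+3/(2L)\le4/L$.

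From step $K$ on, all step sizes on this problem are at most $r\delta$, and $x$ receives no noise. Each step thus multiplies $\|x\|^2$ by at least $e^{-3\mu r\delta}$. Consequently $D_k\ge\Lambda^{-1}e^{-3\mu r\delta k}$ for all $k$, which implies the claim. ∎

By Proposition 2.4, the running minimum of (1.1) matches the first bound, and the exponent of the second, up to absolute constants.

**Remark 4.4.** In the runs above, both sampled gradients have squared norm $g_k+v_k$ and inner product $g_k$ with $\nabla F(w_k)$. The theorem therefore remains true if the rule observes these numbers as well.

**Remark 4.5.** The samples from Lemma 2.5 need not be convex. The first part of the theorem also holds for quadratics with additive noise, $f_\xi=F+\langle b_\xi,\cdot\rangle$, if the rule must tolerate estimation errors. Suppose that it receives $v_k$ exactly, but only some number in $[g_k/2,g_k]$ in place of $g_k$. Let the suprema in Definition 2.3 range over these problems and errors.

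Take $y\in\mathbb R^{n+1}$, start on the axis $e_0$, and draw the noise uniformly from $\pm e_1,\dots,\pm e_n$. With probability at least $1-K^2/n$, no axis is drawn twice in $K$ steps, and then (4.1) holds up to index $K$. Letting $n\to\infty$ gives Lemma 4.1.

In place of Lemma 4.2, append a noise-free coordinate $x$ of curvature $\mu$ with $\mu^2x_0^2=H_0$. The products $\pi_k=\prod_{j<k}(1-\mu\alpha_j)^2$ satisfy (4.2). With $H_0$ chosen as in the proof, $H_k\le\lambda\underline\alpha_k/2\le S_k$ for $k\le K$. Thus $S_k+Z_k$ is an admissible estimate of $g_k=H_k+S_k+Z_k$, and $g_0\le1$. The rest of the proof applies as $n\to\infty$.

## 5 Warm Restarts and Near-Optimal Convergence

Condition (4.3) indicates how a rule can do better. Large steps make progress in flat directions, and small steps reveal whether such directions remain. The following rule alternates between the two. It combines step decay (Ge et al. 2019) with warm restarts (Loshchilov and Hutter 2017), and uses the ratio $g/M$ from (1.1) as a stopping test.

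**Algorithm 1.** Let $t_j=2^{j-1}/\Lambda$ and $\theta=2^{13}$. For $T=1,2,4,\dots$, perform an epoch of exactly $T$ SGD steps as follows.

1. Let $m\ge0$ be the largest integer with $400\,m^42^m\le T$, and let $N_i=\lfloor T/(4i^3)\rfloor$.
2. For $i=1,\dots,m$:
   - *Test $i$.* If $g\le\theta\,iM/N_i$ at the current iterate, the test succeeds. Finish the epoch with step size $1/(2\Lambda T)$.
   - *Sweep $i$.* Otherwise, for $j=i,i-1,\dots,1$, take $N_i$ steps of size $t_j/N_i$.
3. If no test has succeeded, finish the epoch with step size $1/(2\Lambda)$.

The sweeps use $\sum_iiN_i<T/2$ steps. For $i\le m$ we have $N_i\ge T/(8i^3)$, so the numbers $\tau_i=i\Lambda t_i/N_i$ satisfy

$$
\sum_{i\le m}\tau_i\le\frac{8m^42^m}T\le\frac1{50}. \tag{5.1}
$$

In particular, all step sizes of the epoch lie in $[1/(2\Lambda T),\,1/(2\Lambda)]$. Put $\varepsilon_i=iV_0/N_i$.

**Lemma 5.1.** Run sweep $i\le m$ from a point $w$ on a problem in $\mathcal P(\mu)$. Every iterate $w'$ of the sweep, and its final iterate $w^+$, satisfy

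$$
\mathbb ED(w')\le(1+24\tau_i)D(w)+12t_i\varepsilon_i,
\qquad
\mathbb Eg(w^+)\le\frac{10D(w)}{t_i}+64\varepsilon_i .
$$

Once $t_i$ exceeds a multiple of $1/\mu$, each sweep therefore reduces $\mathbb Eg$ by a constant factor until a test succeeds. The rule thus finds the scale $1/\mu$ by itself.

**Theorem 5.2.** There is an absolute constant $C$ such that Algorithm 1 has the following properties on $\mathcal P(\mu)$, where $\kappa=\Lambda/\mu$.

1. For all $k\ge C\kappa^2$,
$$
\mathbb ED_k\le\frac Ck\Bigl(D_0+\frac{V_0\log^4(2\kappa)}\mu\Bigr).
$$
Moreover, $\Psi(\mu)\le C\log^4(2\kappa)/\mu$ and $\rho(\mu)\le C\kappa\log^4(2\kappa)$.

2. If $V_0=0$, then for all $k\ge C\kappa\log^4(2\kappa)$,
$$
\mathbb ED_k\le\frac L\mu\exp\Bigl(-\frac k{16\kappa}\Bigr)D_0 .
$$

Both results are proved in Appendix B. By Proposition 2.6, the rate constant is optimal up to a factor $O(\log^4(2\kappa))$, and the exponent of the linear rate is optimal up to a constant for $\kappa\ge2$. For $\Lambda=L$ we obtain $\rho(\mu)\Psi(\mu)=O(L\log^8(2\kappa)/\mu^2)$, which matches Theorem 4.3 up to logarithms.

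## 6 Discussion

The analysis of Köhne et al. is sharp up to constants, and no convergent memoryless formula in the gradient norm and variance improves on their rates by more than a constant. Memory does not remove the factor $L/\mu$ either, as long as increases of the step size stay bounded. Given $\Lambda$, the same observations do suffice for near-optimal rates, but only for rules that raise the step size by roughly the condition number.

The lower bounds concern the last iterate of deterministic rules with steps at most $2/L$. They do not cover iterate averaging, or rules that observe function values or inner products between different iterations. The first part of Theorem 4.3 holds along a sequence of values of $\mu$, and its hard problem depends on the iteration at which the error is measured. We do not know whether it holds when the observations are exact and the samples are also convex and $\Lambda$-smooth.

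Algorithm 1 serves to show that the trade-off is nearly attained. Its constants are large, and we have analyzed it only with exact observations. Whether its logarithmic factor can be removed remains open.

## Appendix A. Proofs for the Benchmarks

*Proof of Proposition 2.4.* Since $\alpha_k\le\alpha_k^{\rm loc}$, (2.2) gives $\mathbb E_kD_{k+1}\le(1-\mu\alpha_k)D_k$. By (2.1),

$$
\alpha_j^{\rm loc}\ge\frac{\mu D_j}{L(V_0+2\Lambda D_j)}\qquad\text{if }D_j>0 .
$$

For $V_0=0$ this proves the linear rate, as in Köhne et al. (2023).

In general, fix $\epsilon>0$ and let $\tau$ be the first index with $D_\tau\le\epsilon$. Since $D_k$ is a supermartingale, the event $\{\tau\le k\}$ contributes at most $\epsilon$ to $\mathbb ED_k$. Before $\tau$, every step size is at least $\mu\epsilon/(L(V_0+2\Lambda\epsilon))$. Hence

$$
\mathbb ED_k\le\epsilon+\exp\Bigl(-\frac{\mu^2\epsilon k}{2L(V_0+2\Lambda\epsilon)}\Bigr)\mathbb ED_{\lfloor k/2\rfloor}.
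$$

This shows $\mathbb ED_k\to0$.

Let $R_k\le k/(2\mu)$ be the supremum of $k\,\mathbb ED_k$ in Definition 2.3. The choice $\epsilon=4L/(\mu^2k)$ gives $R_k\le4L/\mu^2+(2e^{-2}+o(1))R_{\lfloor k/2\rfloor}$. Thus $R_k$ is bounded, and its upper limit is at most $4L/((1-2e^{-2})\mu^2)\le6L/\mu^2$. ∎

*Proof of Lemma 2.5.* Let $b_0$ be any unit vector in the first case, and $b_0=0$ in the second. Choose $\epsilon>0$ so that the closed $\epsilon$-balls around the points of $U$ are disjoint and miss the origin.

For each $u\in U$, choose a smooth curve $c:\mathbb R\to\mathbb R^d$ with $\|c'\|\le\frac14$ that equals $b(u)$ near $-\infty$ and $b_0$ on $[\log(\epsilon/2),\infty)$. Let it run on the unit sphere in the first case and in the unit ball in the second. On the ball around $u$, set

$$
h(w)=\langle b_0,u\rangle+\bigl\langle c(\log\|w-u\|),\,w-u\bigr\rangle ,
$$

and set $h(w)=\langle b_0,w\rangle$ outside the balls. Then $h$ is smooth and $\nabla h(u)=b(u)$. On each ball, $\nabla h$ differs from $c(\log\|w-u\|)$ by at most $\frac14$.

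In the first case, $v=\|\nabla h\|^2\in[\frac9{16},\frac{25}{16}]$ and $V_0=1$, so (2.1) holds. In the second case, decrease $\epsilon$ until the balls lie in the prescribed neighborhood and $2\Lambda F\ge\frac{25}{16}$ on them. Then $v\le2\Lambda D$ everywhere, so $V_0=0$ and $M\le4\Lambda D$. ∎

*Proof of Proposition 2.6.* Take $F(y)=\frac\mu2\|y\|^2$ on $\mathbb R^2$ with $g_0=1$. Use Lemma 2.5 to prescribe unit noise orthogonal to $y$ at all points reached in at most $K$ steps. For $k<K$,

$$
g_{k+1}=(1-\mu\alpha_k)^2g_k+\mu^2\alpha_k^2\ge\frac{g_k}{1+g_k}.
$$

Hence $D_K\ge1/(2\mu(K+1))$. Problem (2.3) has $F(w)=\frac\mu2w^2$ and $M=2\Lambda D$, and each step leaves the iterate unchanged with probability at least $1-\mu/\Lambda$. ∎

## Appendix B. Proofs for the Restart Rule

We first need a discrete version of a classical estimate for gradient flows (Brézis 1973).

**Lemma B.1.** Let $x_0,\dots,x_N$ be exact gradient descent iterates for $F$ with step size $0<\alpha\le1/L$, and let $t=N\alpha$. Then, for every $u$,

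$$
t\,g(x_N)\le D(x_0),\qquad \Bigl(1-\frac1N\Bigr)g(x_N)\le g(u)+\frac{\|x_0-u\|^2}{t^2}.
$$

*Proof.* Cocoercivity gives $g(x_{l+1})\le\langle\nabla F(x_l),\nabla F(x_{l+1})\rangle$. Hence $g(x_l)$ is non-increasing, and convexity yields $F(x_l)-F(x_{l+1})\ge\alpha g(x_N)$. Thus

$$
F(x_l)\ge F(x_N)+(N-l)\alpha g(x_N).
$$

The case $l=0$ proves the first claim. Now sum the standard inequality $2\alpha(F(x_l)-F(u))\le\|x_{l-1}-u\|^2-\|x_l-u\|^2$ over $l=1,\dots,N$. This gives

$$
\alpha^2N(N-1)g(x_N)\le\|x_0-u\|^2-\|x_N-u\|^2+2t\bigl(F(u)-F(x_N)\bigr).
$$

By convexity, the last term is at most $t^2g(u)+\|x_N-u\|^2$. ∎

The next proof uses the suffix averages of Shamir and Zhang (2013) for the function values. Its treatment of the gradient through geometrically scaled stages parallels the recursive regularization of Allen-Zhu (2018).

*Proof of Lemma 5.1.* Write $N=N_i$. Let $\bar D<\infty$ be the largest value of $\mathbb ED$ over the iterates of the sweep, including both ends. Then $\bar M=2V_0+4\Lambda\bar D$ bounds $\mathbb EM$ at these iterates.

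*Function values.* Consider the stage with step size $\alpha=t_j/N$ and iterates $x_0,\dots,x_N$. Let $d_l=\mathbb ED(x_l)$ and $\beta=\alpha\bar M/2$. For $s\le l$, convexity gives

$$
\mathbb E\|x_{l+1}-x_s\|^2\le\mathbb E\|x_l-x_s\|^2-2\alpha(d_l-d_s-\beta),
$$

where $x_{N+1}$ denotes one further step of size $\alpha$.

Fix $k\le N$ and let $\bar d_n$ be the mean of $d_{k-n+1},\dots,d_k$. Summation over $l=s,\dots,k$ gives $\bar d_n\le d_{k-n+1}+\beta$. Since $n\bar d_n=(n+1)\bar d_{n+1}-d_{k-n}$, it follows that $\bar d_n\le\bar d_{n+1}+\beta/n$ for $n\le k$. Also $d_{l+1}\le d_l+\Lambda\alpha\beta$ by (2.2). For $n=\min\{k+1,\lceil1/(\Lambda\alpha)\rceil\}$ we conclude that

$$
d_k\le\bar d_n+\beta\le d_0+\beta\Bigl(2+\sum_{l=n}^k\frac1l\Bigr)\le d_0+\beta\bigl(3+\log(\Lambda t_j)\bigr)\le d_0+3i\beta .
$$

Adding over the stages and using $\sum_{j\le i}t_j\le2t_i$ yields

$$
\bar D\le D(w)+\frac{3it_i\bar M}N=D(w)+6t_i\varepsilon_i+12\tau_i\bar D .
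$$

Since $\tau_i\le\frac1{24}$, the first bound follows.

*Gradient norm.* Let $w^j$ be the final iterate of stage $j$. Let $u_j$ be the result of $N$ exact gradient steps of size $t_j/N$ from the starting point of that stage. The exact step is nonexpansive and the noise is centered, so $\mathbb E\|w^j-u_j\|^2\le t_j^2\bar M/N$.

Stage $j-1$ starts at $w^j$. Lemma B.1 therefore gives $g(u_i)\le D(w)/t_i$ and

$$
(1-1/N)\,\mathbb Eg(u_{j-1})\le\mathbb Eg(u_j)+4\bar M/N .
$$

As $i/N\le\tau_i\le\frac12$, we obtain $\mathbb Eg(u_1)\le2D(w)/t_i+8(i-1)\bar M/N$. By smoothness and $Lt_1\le1$,

$$
\mathbb Eg(w^+)\le2\,\mathbb Eg(u_1)+\frac{2\bar M}N\le\frac{4D(w)}{t_i}+32\varepsilon_i+\frac{64\tau_i\bar D}{t_i}.
$$

Inserting $\bar D\le2D(w)+12t_i\varepsilon_i$ and $\tau_i\le\frac1{24}$ proves the second bound. ∎

*Proof of Theorem 5.2.* The letter $C$ denotes absolute constants. Since $\alpha_k\le1/(2\Lambda)$, strong convexity and (2.1) give

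$$
\mathbb E_k\|w_{k+1}-w^\star\|^2\le(1-\mu\alpha_k)\|w_k-w^\star\|^2+2\alpha_k^2V_0. \tag{B.1}
$$

*The tests.* By (2.1), $\frac12V_0-\kappa g\le M\le2V_0+2\kappa g$. If $T\ge C\kappa\log^4(2\kappa)$, then $\theta\kappa i/N_i\le\frac14$ for all $i\le m$. In such an epoch,

$$
g\le4\theta\varepsilon_i\ \text{ if test $i$ succeeds},\qquad g\ge\theta\varepsilon_i/3\ \text{ if it fails}. \tag{B.2}
$$

*The interpolating case.* If $V_0=0$, a test in such an epoch can succeed only at $w^\star$, where the iteration then stays. Otherwise the last $T/2$ steps have size $1/(2\Lambda)$. The last epoch completed by iteration $k$ has $T>k/4$. Thus (B.1) gives

$$
\mathbb E\|w_k-w^\star\|^2\le e^{-k/(16\kappa)}\|w_0-w^\star\|^2,
$$

which proves the second part.

*The sweeps of one epoch.* For the first part, let $\ell$ be the smallest index with $\mu t_\ell\ge80$. Then $\mu t_\ell<160$ and $160\kappa\le2^\ell<320\kappa$. The definition of $m$ gives $2^m\ge T/(800\log_2^4(2T))$. Hence there is a power of two $T_0\le C\kappa^2$ such that all epochs with $T\ge T_0$ satisfy (B.2), $T\ge\kappa$ and

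$$
16^{m-\ell-1}\ge2^\ell T. \tag{B.3}
$$

Fix such an epoch. Let $B_i$ be the event that sweep $i$ is executed, and let $p_i$ be its probability. Let $b_i$ and $\gamma_i$ be the expectations of $D\mathbf 1_{B_i}$ and $g\mathbf 1_{B_i}$ at the end of that sweep. Let $b_0=d$ and $\gamma_0$ be the expectations of $D$ and $g$ at the start of the epoch. Lemma 5.1 and (B.2) give

$$
\begin{aligned}
b_i&\le(1+24\tau_i)b_{i-1}+12t_i\varepsilon_ip_i,
&\qquad b_i&\le\gamma_i/(2\mu),\\
\gamma_i&\le10b_{i-1}/t_i+64\varepsilon_ip_i,
&\qquad \varepsilon_ip_i&\le3\gamma_{i-1}/\theta .
\end{aligned}
$$

Put $\bar\varepsilon=8(2\ell)^4V_0/T$, so that $\varepsilon_i\le\bar\varepsilon$ for $i\le\min\{2\ell,m\}$. By (5.1), $b_i\le2d+48t_\ell\bar\varepsilon$ for $i\le\ell$. It follows that

$$
\frac{\gamma_\ell}\mu\le\frac d4+\frac{544\,\bar\varepsilon}\mu,
\qquad
\gamma_i\le\Bigl(\frac5{\mu t_i}+\frac{192}\theta\Bigr)\gamma_{i-1}\le\frac{\gamma_{i-1}}{16}\quad(\ell<i\le m). \tag{B.4}
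$$

*After the sweeps.* At a successful test $i\le2\ell$, (B.2) gives $D\le2\theta\bar\varepsilon/\mu$. The successful tests with $i>2\ell$ together contribute at most

$$
\sum_{2\ell<i\le m}\frac{\gamma_{i-1}}{2\mu}\le2^{-\ell}\frac{\gamma_\ell}\mu
$$

to the expected suboptimality at the moment of success. By (2.1) and (2.2), up to $T$ further steps of size $1/(2\Lambda T)$ at most double this expectation and add $V_0/(\Lambda T)\le\bar\varepsilon/\mu$.

On $B_m$, the epoch ends with steps of size $1/(2\Lambda)$. By (B.1), the contribution of $B_m$ to $\mathbb ED_k$ during these steps is at most

$$
\frac{\kappa\gamma_m+p_mV_0}{2\mu}\le\frac{T\gamma_{m-1}}\mu\le2^{-\ell}\frac{\gamma_\ell}\mu. \tag{B.5}
$$

Here we used $V_0\le T\varepsilon_m$, (B.3) and (B.4).

Altogether, at any iterate of the epoch, the event that the sweeps are over contributes at most

$$
3\cdot2^{-\ell}\frac{\gamma_\ell}\mu+\frac{C\bar\varepsilon}\mu\le\frac d{4\kappa}+\frac{C\bar\varepsilon}\mu \tag{B.6}
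$$

to $\mathbb ED_k$. At the end of the epoch this event is certain.

*During the sweeps.* A given step $k$ can belong to only one sweep $i$, since the sweep lengths are deterministic. By Lemma 5.1, $B_i$ contributes at most $2b_{i-1}+12t_i\varepsilon_ip_i$ to $\mathbb ED_k$.

The term $t_i\varepsilon_ip_i$ is at most $t_\ell\bar\varepsilon$ for $i\le\ell$, and at most $t_i\gamma_{i-1}\le2t_\ell\gamma_\ell$ for $i>\ell$. Hence both it and $b_{i-1}$ are at most $C(d+\bar\varepsilon/\mu)$. Furthermore,

$$
V_0\,\mathbb E\alpha_k\le\frac{V_0}{2\Lambda T}+t_i\varepsilon_ip_i+\frac{p_mV_0}{2\Lambda},
$$

where the middle term is absent if step $k$ belongs to no sweep. With (B.5) and (B.6), we obtain throughout the epoch

$$
\mathbb ED_k+V_0\,\mathbb E\alpha_k\le C\bigl(d+\bar\varepsilon/\mu\bigr). \tag{B.7}
$$

*Across epochs.* Write $d(T)$ for the value of $d$ in the epoch of length $T$. By (B.1),

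$$
d(T_0)\le\kappa D_0+\frac{T_0V_0}{4\Lambda}\le C\kappa\Bigl(D_0+\frac{V_0}\mu\Bigr).
$$

Iterating (B.6) for $T=2^nT_0$ gives

$$
d(T)\le(4\kappa)^{-n}d(T_0)+\frac{C\ell^4V_0}{\mu T}.
$$

For $n\ge3$ we have $\kappa(4\kappa)^{-n}\le C/T$. The right-hand side of (B.7) is then at most $\frac CT(D_0+\ell^4V_0/\mu)$. Since $k\le2T$ and $\ell\le C\log(2\kappa)$, the bound on $\mathbb ED_k$ follows.

Finally, the problems in Definition 2.3 have $V_0=1$ and $D_0\le1/(2\mu)$, which gives the bound on $\Psi$. Since $\underline\alpha_k\ge1/(2\Lambda T)$, (B.7) also gives

$$
\mathbb E[\alpha_k/\underline\alpha_k]\le2\Lambda T\,\mathbb E\alpha_k\le C\kappa\log^4(2\kappa).\qquad∎
$$
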